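# Hermite Learning in Unknown Coordinates: Optimal Dimension-Free Exponents for Entire Functions of Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study learning from $m$ samples of values and gradients, with standard Gaussian inputs in any dimension, when the coordinates in which the target is anisotropic are unknown. We give a polynomial-time algorithm that repeatedly diagonalizes the gradient outer product of its own residual. For entire functions in a weighted Hermite space whose $j$-th unknown direction has weight $j^{-a}$, it attains the rate $m^{-a+\varepsilon}$ from exact data, uniformly in the input and output dimensions. For scalar targets with centred sub-exponential noise, a second estimator, with no bound on its running time, attains $m^{-a/(2a+1)+\varepsilon}$. Neither exponent can be improved, even if the coordinates are known. On the same classes, function values alone give no dimension-free convergence. Kernel least squares with a kernel determined by the exact gradient outer product of the target gives no dimension-free algebraic rate.

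**Keywords** Hermite learning, Gradient outer product, Learning rate, Unknown anisotropy, Multitask learning, Weighted Hermite space

**2020 MR Subject Classification** 41A25, 41A63, 46E22, 62G08, 68Q32

## 1 Introduction

This paper concerns Hermite learning, that is, learning from function values and gradients (see [1–3]), when the right kernel is not known. We ask whether the gradient data can make up for this lack of knowledge.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We allow $d'$ tasks, so a function $f:\mathbb R^d\to\mathbb R^{d'}$ has gradient $\nabla f(x)\in\mathbb R^{d\times d'}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the norm of $L^2(\gamma)$, and put $\|f\|_{H^1}^2=\|f\|^2+\|\nabla f\|^2$.

The samples $z=\{(x_i,y_i^0,\widetilde y_i)\}_{i=1}^m$ are independent, with a common law $\rho$ whose $x$-marginal is $\gamma$. The risk is
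$$\mathcal E_\rho(f)=\mathbb E\big(|y^0-f(x)|^2+|\widetilde y-\nabla f(x)|^2\big),$$
and $\mathcal E_z$ is its empirical version. The data are *exact* for $f$ if $y^0=f(x)$ and $\widetilde y=\nabla f(x)$. Given a kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, the usual scheme is
$$f_{z,\lambda}=\arg\min_{f\in\mathcal H_K}\ \mathcal E_z(f)+\lambda\|f\|_{\mathcal H_K}^2.\tag{1.1}$$

Its representer theorem is in [1], and learning rates are in [2–4]. These works fix $K$ in advance. In high dimension, however, a good kernel has to express which directions matter and how much.

To describe such kernels, let $H_\nu$, $\nu\in\mathbb N_0^d$, be the orthonormal Hermite polynomials. Fix $a>0$ and positive numbers $\omega_0,\omega_1,\dots$ with
$$\omega_k^{1/k}\to0.\tag{1.2}$$
For an orthogonal matrix $U$ with columns $u_j$, put
$$K_U(x,x')=\sum_\nu\omega_{|\nu|}^2\Big(\prod_{j=1}^d j^{-2a\nu_j}\Big)H_\nu(U^{\rm T}x)H_\nu(U^{\rm T}x'),\qquad|\nu|=\sum_j\nu_j.$$
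This defines a weighted Hermite space (see [5]), whose members are entire by (1.2). Its unit ball consists of the functions $f=\sum_\nu f_\nu H_\nu(U^{\rm T}\cdot)$, $f_\nu\in\mathbb R^{d'}$, with
$$\sum_\nu|f_\nu|^2\,\omega_{|\nu|}^{-2}\prod_j j^{2a\nu_j}\le1.\tag{1.3}$$
Let $\mathcal F_d$ be the union of these balls over all $U$. A function in $\mathcal F_d$ may depend on every direction, and the learner knows neither the directions nor their order.

For holomorphic functions of infinitely many variables, near-optimal rates are known when the coordinates are given and roughly ordered. Without an ordering, finitely many values do not suffice (see [6–7]). Our first motivation is to see whether gradients remove this kind of obstruction when even the coordinates are missing.

The standard tool for finding coordinates is the gradient outer product
$$G_f=\int\nabla f\,(\nabla f)^{\rm T}\,{\rm d}\gamma.$$
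It underlies gradient learning [8], active subspaces [9–10] and derivative-informed operator learning [11]. The bounds of [9–11] control the error of projecting onto its leading eigenspace, and [12–13] give learning guarantees for models with a fixed number of directions. Iterating with the outer product of the fitted function was proposed in [14–15]. We know of no result showing that a method of this type attains the optimal exponent on a class like $\mathcal F_d$. This is our second motivation.

Our algorithm uses the outer product of the *residual*. To state it, fix positive integers $\kappa$ and $q$. A *flag* $E$ is a chain of subspaces $E_0\subset\cdots\subset E_{q-1}$ of $\mathbb R^d$. It has *width* $w$ if $\dim E_l\le w2^l$ for all $l<q$. The *flag of a positive semi-definite matrix* has as its $l$-th space the span of $\min(2^l,d)$ leading eigenvectors.

The Wick product $[v_1,\dots,v_k]$ is the polynomial $\prod_i\langle v_i,x\rangle$ minus its projection in $L^2(\gamma)$ onto the polynomials of degree less than $k$. The empty product is $1$. For $0\le s\le q$, define
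$$V(E,s)={\rm span}\Big\{[v_1,\dots,v_k]:\ v_i\in E_{l_i},\ \sum_i(\kappa+l_i)\le s\Big\}.$$
Coefficients are taken in $\mathbb R^{d'}$. Dimensions and reproducing kernels of these spaces always refer to the scalar case.

Given $0<\varepsilon<1$ and $A>0$, put
$$\tau=\frac{\varepsilon}{15},\quad q=\Big\lfloor\frac{\log_2m}{1+10\tau}\Big\rfloor,\quad T=\Big\lceil\frac{(A+1)\log m}{\tau}\Big\rceil,\quad n=\Big\lfloor\frac m{2T}\Big\rfloor,\tag{1.4}$$
and let $\kappa=\kappa(\varepsilon,A)$ be the constant in (2.6) below. Start from $h_0=0$ and the zero flag $E^0$. For $t=1,\dots,T$, perform the following steps, each on $n$ fresh samples.

(a) Let $\widehat F^t$ be the flag of
$$\widehat G_t=\frac1n\sum_i\big(\widetilde y_i-\nabla h_{t-1}(x_i)\big)\big(\widetilde y_i-\nabla h_{t-1}(x_i)\big)^{\rm T},$$
and put $E_l^t=E_l^{t-1}+\widehat F_l^t$.

(b) Let $K_t$ be the reproducing kernel of $V(E^t,q)\subset L^2(\gamma)$, and put
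$$h_t=h_{t-1}+\frac1n\sum_{i:\ K_t(x_i,x_i)\le2^{(1+7\tau)q}}K_t(x_i,\cdot)\big(y_i^0-h_{t-1}(x_i)\big).$$

The output is $f_z=h_T$. We compare it with the rotated hyperbolic cross spaces
$$\mathcal P_U(B,N)={\rm span}\Big\{H_\nu(U^{\rm T}\cdot):\ \prod_j(Bj)^{\nu_j}\le N\Big\}.$$

**Theorem 1.1** *Let $0<\varepsilon<1$ and $A>0$. There are constants $B$ and $C$, depending only on $\varepsilon$ and $A$, with the following property. For all $d,d'$, all $m\ge C$, and every $\rho$ with marginal $\gamma$ and $\mathcal E_\rho(0)<\infty$, with confidence $1-C/\log m$,*
$$\mathcal E_\rho(f_z)\le C(\log m)^7\min_U\ \min_{p\in\mathcal P_U(B,m^{1-\varepsilon})}\mathcal E_\rho(p)+m^{-A}\mathcal E_\rho(0).\tag{1.5}$$
*The algorithm uses $T$ symmetric eigendecompositions and a number of arithmetic operations polynomial in $m,d,d'$.*

In the next two theorems, the constants depend only on $a$, $(\omega_k)$ and $\varepsilon$.

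**Theorem 1.2** *Assume* (1.2). *Let $\varepsilon>0$, $m\ge C$ and $f\in\mathcal F_d$.*

(i) *For exact data, the algorithm above, with parameters depending only on $a$ and $\varepsilon$, satisfies with confidence $1-C/\log m$*
$$\|f_z-f\|_{H^1}\le Cm^{-a+\varepsilon}.\tag{1.6}$$

(ii) *Let $d'=1$ and $(y^0,\widetilde y)=(f(x),\nabla f(x))+\zeta$. Assume that $\mathbb E(\zeta|x)=0$ and $\mathbb E{\rm e}^{|\zeta|}\le4$, the law of $\zeta$ being otherwise unknown. There is an estimator $\widehat f$ such that, with confidence $1-C/m$,*
$$\|\widehat f-f\|_{H^1}\le Cm^{-\frac a{2a+1}+\varepsilon}.\tag{1.7}$$

**Theorem 1.3** *Assume* (1.2), *and let $d'=1$ and $\varepsilon>0$. There is $c>0$ such that, in each case below and for every $m$, there is a dimension $d$ with the following property. Every estimator of the stated kind has $\|\widehat f-f\|\ge cR$ with probability at least $c$, for some $f\in\mathcal F_d$.*

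(i) *The data are exact and $U$ is known. Here $R=m^{-a-\varepsilon}$.*

(ii) *The data carry a Gaussian noise allowed in Theorem* 1.2(ii), *and $U$ is known. Here $R=m^{-a/(2a+1)-\varepsilon}$.*

(iii) *Only the inputs and exact function values are used. Here $R=1$.*

(iv) *The data are exact, and $\widehat f$ lies in a linear space of dimension at most $m(d+1)$ determined by the inputs and by $G_f$. Here $R=m^{-\varepsilon}$.*

We add some comments on these results.

(1) With gradient data, not knowing $U$ costs nothing in the exponent. Without gradient data, it rules out dimension-free learning. By the representer theorem, Theorem 1.3(iv) covers (1.1) for every kernel built from $G_f$ and every choice of $\lambda$. It also covers regression on at most $m(d+1)$ polynomials chosen from the eigenvalues and eigenvectors of $G_f$. Thus these uses of the exact matrix $G_f$ give no algebraic rate, whereas $O(\log m)$ empirical outer products of residuals give the optimal exponent.

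(2) Consider networks $\sum_ic_i\cos(\langle w_i,x\rangle+\theta_i)$ of any width with $\sum_i|c_i|\le1$. Suppose that the $w_i$ lie in an unknown ellipsoid $\sum_jj^{2a}\langle w,u_j\rangle^2\le R_0^2$. The generating function of the $H_\nu$ shows that these networks satisfy (1.3) with $\omega_k^2=2(2R_0^2)^k/k!$. So (1.6) applies to them for any number of inputs and outputs.

(3) Gaussian inputs are essential to our proofs, and we do not know whether (1.7) can be attained in polynomial time. Condition (1.2) excludes functions that are merely holomorphic in a strip. It also excludes the Mehler kernels, which have eigenvalues $\prod_jb_j^{2\nu_j}$. If $\sup_jb_j<1$ and $b_j=O(j^{-a})$, then $b_j\le\theta(Bj)^{-a'}$ for some $\theta<1$ and $a'>0$. Hence (1.5) still gives a dimension-free algebraic rate for these kernels from exact data, but we do not claim that its exponent is optimal.

(4) Fitting new directions to residuals goes back to projection pursuit [16]. The extremal property of eigenvectors in Lemma 2.2 is Ky Fan's principle, and its use here resembles that of natural orbitals [17]. The estimator for (1.7) is a minimum distance estimator in the sense of [18]. The main new step is Lemma 2.3: the residual of an orthogonal projection has almost the same anisotropic structure as the target, however poor the current coordinates are.

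## 2 Proofs

We need some standard facts on Gaussian spaces (see [19, Chapters 3–5]). Wick products are symmetric and multilinear. The Wick product in which each column $u_j$ of $U$ occurs $\nu_j$ times equals $\sqrt{\nu!}\,H_\nu(U^{\rm T}\cdot)$. If $g=\sum_\nu g_\nu H_\nu(U^{\rm T}\cdot)$, then
$$u_j^{\rm T}G_gu_j=\sum_\nu\nu_j|g_\nu|^2.\tag{2.1}$$
A polynomial $g$ of degree at most $k$ satisfies
$$\|\nabla g\|^2\le k\|g\|^2,\qquad\|g\|_{L^s(\gamma)}\le(s-1)^{k/2}\|g\|\quad(s\ge2).\tag{2.2}$$
The second inequality is hypercontractivity. It passes from scalar to vector values by Minkowski's inequality.

For a contraction $M$ of $\mathbb R^d$, the rule $\Gamma(M)[v_1,\dots,v_k]=[Mv_1,\dots,Mv_k]$ defines a contraction of $L^2(\gamma)$. For two contractions and $g$ of degree at most $k$,
$$\|\Gamma(M)g-\Gamma(M')g\|\le k\|M-M'\|_{\rm op}\|g\|.\tag{2.3}$$

For a flag $E$, put $E_q=\mathbb R^d$ and $E_l=\{0\}$ for $l<0$. Choose an orthonormal basis in which each $u_j$ lies in some $E_{l(j)}\ominus E_{l(j)-1}$, and define
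$$\deg_E\nu=\sum_j\nu_j(\kappa+l(j)).$$
By multilinearity, the $H_\nu(U^{\rm T}\cdot)$ with $\deg_E\nu\le s$ form an orthonormal basis of $V(E,s)$. All members of $V(E,q)$ have ordinary degree at most $q/\kappa$. Enlarging the flag enlarges $V(E,s)$.

Below, $0<\tau<1$, $S=\sum_{l\ge0}2^{-\tau l}$ and $c_0=\lceil\log_2(1+S)\rceil$.

**Lemma 2.1** (i) *If $E$ has width $w$, then $\dim V(E,s)\le2^{(1+\tau)s}\exp(2Sw2^{-\kappa})$.*

(ii) *If $E$ has width $2$ and $q\ge2$, then every scalar $\phi\in V(E,q)$ depends only on the projection of $x$ onto a subspace of dimension at most $C_\tau2^{(1+\tau)q/2}$.*

**Proof** Variables with $l(j)=q$ do not occur in $V(E,s)$. Summing $2^{(1+\tau)(s-\deg_E\nu)}$ over all $\nu$ in the other variables gives
$$\dim V(E,s)\le2^{(1+\tau)s}\prod_{l<q}\big(1-2^{-(1+\tau)(\kappa+l)}\big)^{-w2^l}.$$
Since $-\log(1-t)\le2t$ for $0\le t\le1/2$, we obtain (i).

For (ii), let $l=\lceil q/2\rceil$. If $v\perp E_l$, then $\partial_v\phi\in V(E,q/2)$. So the linear map $v\mapsto\partial_v\phi$ has rank at most $\dim E_l+\dim V(E,q/2)$. The function $\phi$ is constant along the kernel of this map, and (i) gives the bound.

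**Lemma 2.2** *Let $F$ have width $1$ and let $g\in V(F,s)$. Let $\widehat F$ be the flag of a positive semi-definite matrix $\widehat G$. Put $\Delta=\sup|{\rm tr}\,\Pi(\widehat G-G_g)|$, the supremum being over orthogonal projections $\Pi$ of rank at most $2^q$. Then*
$${\rm dist}\big(g,V(\widehat F,q)\big)^2\le\frac sq\|g\|^2+2\Delta.$$

**Proof** For any flag $E$, expand $g$ in a basis adapted to $E$. By (2.1),
$$\Psi(E):=\sum_\nu(\deg_E\nu)|g_\nu|^2=(\kappa+q)\,{\rm tr}\,G_g-\sum_{l<q}{\rm tr}(\Pi_{E_l}G_g).$$
We have $\Psi(F)\le s\|g\|^2$. Ky Fan's principle gives ${\rm tr}(\Pi_{\widehat F_l}\widehat G)\ge{\rm tr}(\Pi_{F_l}\widehat G)$ for every $l<q$. Therefore $\Psi(\widehat F)\le\Psi(F)+2q\Delta$. The squared distance in the statement is the sum of $|g_\nu|^2$ over $\deg_{\widehat F}\nu>q$, which is at most $\Psi(\widehat F)/q$.

To iterate Lemma 2.2, we must keep $s/q$ away from $1$ for every residual. The next lemma does this.

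**Lemma 2.3** *Assume that $\kappa\ge(c_0+1)/\tau$ and $s+2\tau q\le q$. Let $F$ have width $1$ and let $p\in V(F,s)$. Let $E$ be any flag, and let $P$ be the orthogonal projection onto $V(E,q)$. Then there is a flag $F'$ of width $1$ such that*
$$p-Pp\in V(F',s+2\tau q).$$

**Proof** Let $Q_b$ be the projection onto $E_b\ominus E_{b-1}$, for $0\le b\le q$. Define
$$F'_j=F_{j-c_0}+\sum_{b=0}^qQ_bF_{j-c_0-\lceil\tau b\rceil},\qquad0\le j<q.$$
These spaces increase with $j$, and $\dim F_j'\le2^{j-c_0}(1+S)\le2^j$.

Consider a generator $[v_1,\dots,v_k]$ of $V(F,s)$, with $v_i\in F_{l_i}$ and $\sum_i(\kappa+l_i)\le s$. Since $k\le q/\kappa$, we have $k(c_0+1)\le\tau q$. As $v_i\in F'_{l_i+c_0}$, the generator lies in $V(F',s+\tau q)$.

By multilinearity,
$$[v_1,\dots,v_k]=\sum_{b_1,\dots,b_k}[Q_{b_1}v_1,\dots,Q_{b_k}v_k].$$
In a basis adapted to $E$, each term on the right involves only indices $\nu$ with $\deg_E\nu=\sum_i(\kappa+b_i)$. So $P$ keeps the term if this number is at most $q$, and annihilates it otherwise.

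For a term that is kept, put $j_i=l_i+c_0+\lceil\tau b_i\rceil$. Then
$$\sum_i(\kappa+j_i)\le s+k(c_0+1)+\tau\sum_ib_i\le s+2\tau q.$$
In particular $j_i<q$, and $Q_{b_i}v_i\in F'_{j_i}$. Thus the term lies in $V(F',s+2\tau q)$. Both $p$ and $Pp$ therefore belong to this space.

**Lemma 2.4** *Let $B=2^{\kappa+1}$, and let $F_l$ be spanned by the first $\min(2^l,d)$ columns of $U$. Then*
$$\mathcal P_U(B,2^s)\subset V(F,s),\qquad0\le s\le q.\tag{2.4}$$
*If* (1.2)–(1.3) *hold and $p$ is the projection of $f$ onto $\mathcal P_U(B,N)$, then*
$$\|f-p\|_{H^1}\le CN^{-a},\tag{2.5}$$
*where $C$ depends only on $a$, $B$ and $(\omega_k)$.*

**Proof** The inclusion follows from $\kappa+l(j)\le\log_2(Bj)$. If $\prod_j(Bj)^{\nu_j}>N$, then $\prod_jj^{-2a\nu_j}\le B^{2a|\nu|}N^{-2a}$. By (1.3) and (2.1),
$$\|f-p\|_{H^1}^2\le N^{-2a}\sup_k(1+k)\omega_k^2B^{2ak}.$$
The supremum is finite by (1.2).

We now analyse one round of the algorithm. With the parameters (1.4), choose $\kappa$ to be the least integer such that
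$$\kappa\ge\frac{c_0+4}{\tau},\qquad2^\kappa\ge\frac{8S(A+1)}{\tau^2}.\tag{2.6}$$
Put $\xi=2^{\tau q}$ and $V_t=V(E^t,q)$, and let $P_t$ be the projection onto $V_t$. The spaces $V_t$ increase, and $h_t\in V_t$. The flag $E^t$ has width $t$, and $T\le2(A+1)q/\tau$ for large $m$. Hence Lemma 2.1 and (1.4) give, for large $m$,
$$9^{q/\kappa}\le\xi,\qquad\dim V_t\le2^q\xi^2,\qquad n\ge2^q\xi^9.\tag{2.7}$$

**Lemma 2.5** *Let $m$ be large, let $F$ have width $1$, and let $p\in V(F,(1-4\tau)q)$. Put*
$$\sigma^2=\mathcal E_\rho(p),\quad g_t=p-P_tp,\quad r_t=P_tp-h_t,\quad\alpha_t=2q^3\max\{(1-\tau)^{t/2}\|p\|,\sigma\}.$$
*Condition on the first $t-1$ rounds. If*
$$\|g_j\|\le\alpha_j,\qquad\|r_j\|\le q^{-3}\alpha_j\tag{2.8}$$
*holds for $j=t-1$, then it holds for $j=t$ with probability at least $1-Cq^{-2}$.*

**Proof** Write $g=g_{t-1}$ and $\alpha=\alpha_{t-1}$. We may assume $\alpha>0$, since otherwise $p$ and all labels vanish. Note that $\alpha_t^2\ge(1-\tau)\alpha^2$.

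In step (a), the residual label is $\widetilde y-\nabla h_{t-1}(x)=\nabla g(x)+\eta$, where $\eta=\widetilde y-\nabla p(x)+\nabla r_{t-1}(x)$. By (2.2) and (2.7),
$$\|\nabla g\|\le\sqrt q\,\alpha,\qquad\mathbb E|\nabla g|^4\le\xi q^2\alpha^4,\qquad(\mathbb E|\eta|^2)^{1/2}\le2q^{-5/2}\alpha.$$

Let $\overline G$ be the batch average of $\nabla g(\nabla g)^{\rm T}$. Then $\mathbb E|\overline G-G_g|^2\le\xi q^2\alpha^4/n$. The trace norm of $\widehat G_t-\overline G$ has expectation at most $\mathbb E(2|\nabla g||\eta|+|\eta|^2)\le8q^{-2}\alpha^2$. A projection of rank at most $2^q$ has Frobenius norm at most $2^{q/2}$. So the quantity $\Delta$ of Lemma 2.2 satisfies
$$\mathbb E\Delta\le q\xi^{-4}\alpha^2+8q^{-2}\alpha^2\le9q^{-2}\alpha^2.$$
By Markov's inequality, $2\Delta\le\tau\alpha^2$ with probability at least $1-Cq^{-2}$.

By Lemma 2.3, $g\in V(F',(1-2\tau)q)$ for some flag $F'$ of width $1$. Also $g_t=g-P_tg$ and $V(\widehat F^t,q)\subset V_t$. On the event above, Lemma 2.2 gives
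$$\|g_t\|^2\le(1-2\tau)\alpha^2+\tau\alpha^2\le\alpha_t^2.$$

Now condition on step (a) as well. Put $e=y^0-h_{t-1}(x)$, $\overline e(x)=\mathbb E(e|x)$ and $f_\rho(x)=\mathbb E(y^0|x)$. Then $\mathbb E|e|^2\le9\alpha^2$. Let
$$D=\{x:K_t(x,x)>2^q\xi^7\},\qquad Z=h_t-h_{t-1}.$$
Since $\mathbb EZ=P_t(1_{D^c}\overline e)$ and $h_{t-1}\in V_t$,
$$r_t=P_t(p-f_\rho)+P_t(1_D\overline e)+(\mathbb EZ-Z).\tag{2.9}$$

The first term has norm at most $\sigma\le q^{-3}\alpha_t/2$.

For the second term, $\mathbb EK_t(x,x)=\dim V_t$ gives $\gamma(D)\le\xi^{-5}$. For $\phi\in V_t$ with $\|\phi\|=1$, Hölder's inequality and (2.2) give $\|1_D\phi\|\le\xi^{1/4}\gamma(D)^{1/4}\le\xi^{-1}$. By duality, the second term has norm at most $3\alpha/\xi$.

For the third term, $\|K_t(x,\cdot)\|^2=K_t(x,x)$ gives
$$\mathbb E\|Z-\mathbb EZ\|^2\le\frac{2^q\xi^7}{n}\,\mathbb E|e|^2\le\frac{9\alpha^2}{\xi^2}.$$

By (2.9) and Markov's inequality, $\|r_t\|\le q^{-3}\alpha_t$ except with probability $Cq^3/\xi\le Cq^{-2}$.

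The next two lemmas are used only for noisy data.

**Lemma 2.6** (i) *Let $\mathbb EZ^2\le v$ and $h\ge1$. The average of $n$ independent copies of $Z$, each clipped at $\pm\sqrt{vn/h}$, is within $C\sqrt{vh/n}$ of $\mathbb EZ$ with confidence $1-2{\rm e}^{-h}$.*

(ii) *Let $y$ be a random vector with $|y|\le\xi$. Let $\Sigma=\mathbb Eyy^{\rm T}$, and let $\widehat\Sigma$ be its empirical version from $n\ge2$ samples. With confidence $1-1/n$,*
$$\Sigma\preceq2\widehat\Sigma+C\xi^2n^{-1}(\log n)I.$$

*The constants are absolute.*

**Proof** Clipping changes the mean by at most $\sqrt{vh/n}$, so (i) follows from Bernstein's inequality.

For (ii), put $\lambda=C\xi^2n^{-1}\log n$. We may assume $\|\Sigma\|_{\rm op}>\lambda$. The centred matrices
$$n^{-1}(\Sigma+\lambda I)^{-1/2}(\Sigma-y_iy_i^{\rm T})(\Sigma+\lambda I)^{-1/2}$$
have largest eigenvalue at most $1/n$. Their total variance is dominated by $\xi^2(\lambda n)^{-1}\Sigma(\Sigma+\lambda I)^{-1}$. This matrix has norm at most $1/(C\log n)$, and the ratio of its trace to its norm is at most $2n$. The intrinsic-dimension Bernstein inequality [20, Chapter 7] gives $\Sigma-\widehat\Sigma\preceq(\Sigma+\lambda I)/2$ with the stated confidence.

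**Lemma 2.7** *Assume the setting of Theorem* 1.2(ii). *Let $0<\tau<1$ and $q=\lfloor(\log_2m)/(2a+1)\rfloor$, and let $\kappa$ be a sufficiently large constant depending on $\tau$. Let $\mathcal M_w$ be the union of the spaces $V(E,q)$ over all flags of width $w$, and put $\mathcal S=\{\phi\in\mathcal M_2:\|\phi\|=1\}$. From the data one can construct a function $\widehat\ell$ on $\mathcal S$ such that, with confidence $1-C/m$,*
$$\sup_{\phi\in\mathcal S}|\widehat\ell(\phi)-\langle f,\phi\rangle|\le Cm^{4\tau}\sqrt{2^q/m}.\tag{2.10}$$

**Proof** In this proof, $\xi=m^\tau$ and $k=q/\kappa$. Choose $s$ with $\tau(s-4)\ge3$, and then $\kappa$ so large that $(s-1)^{ks/2}\le m$. By (2.2), every vector polynomial $u$ of degree at most $k$ with $\|u\|\le1$ satisfies
$$\mathbb E\big(|u|^41_{\{|u|>\xi\}}\big)\le m^{-2}.\tag{2.11}$$

By (1.2), (1.3) and (2.2), each moment of $|y^0|+|\widetilde y|$ is bounded uniformly in $d$ and $f$. So $\overline y=\widetilde y\,1_{\{|\widetilde y|\le\xi\}}$ satisfies $\mathbb E|\widetilde y-\overline y|^2\le Cm^{-2}$. Let $r$ be the dimension bound in Lemma 2.1(ii). For flags of width $2$,
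$$\dim V(E,q)+r^2\le C\xi2^q.\tag{2.12}$$

*Step 1: A decomposition adapted to the labels.* Form the empirical version of $\Sigma=\mathbb E\overline y\,\overline y^{\rm T}$ from half of the sample. Put $L=\lceil\log_2m\rceil$. For $0\le l\le L$, let $\Pi_l$ project onto its $\min(2^l,d)$ leading eigenvectors. Put $\Pi_{-1}=0$, $\Pi_{L+1}=I$ and $Q_l=\Pi_l-\Pi_{l-1}$.

The empirical matrix has trace at most $\xi^2$. By Lemma 2.6(ii), with confidence $1-C/m$,
$$\|Q_l\Sigma Q_l\|_{\rm op}\le C\xi^32^{-l},\qquad0\le l\le L+1.\tag{2.13}$$
We condition on this half of the sample and assume (2.13). For $\phi\in\mathcal S$, write
$$\phi=\mathbb E\phi+\sum_{l=0}^{L+1}\phi_l,\qquad\phi_l=(\Gamma(\Pi_l)-\Gamma(\Pi_{l-1}))\phi.$$

*Step 2: A statistic for each term.* Define the vector polynomial
$$u_l=\int_0^1Q_l\nabla\,\Gamma(\Pi_{l-1}+tQ_l)\phi\ \frac{{\rm d}t}t.$$
Work in the eigenbasis, and let $|\nu|_l$ be the degree of $\nu$ in the variables belonging to $Q_l$. If $\phi_l=\sum_\nu c_\nu H_\nu$, then $|\nu|_l\ge1$ in every term and $u_l=\sum_\nu c_\nu|\nu|_l^{-1}Q_l\nabla H_\nu$. Hence (2.1) and polarization give
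$$\|u_l\|\le1,\qquad\mathbb E\langle\nabla f,u_l\rangle=\langle f,\phi_l\rangle.$$

By Lemma 2.1(ii), $\phi$ is a combination of Wick products of vectors from a space $W$ with $\dim W\le r$. The gradient of $\Gamma(M)\phi$ takes values in $MW$. So $u_l$ takes values in the fixed space $Q_lW$.

Put $Z=\langle\overline y,u_l(x)\rangle$. Then $|\mathbb EZ-\langle f,\phi_l\rangle|\le C/m$ and $\mathbb EZ^2\le\xi^2$. Splitting according to whether $|u_l|\le\xi$, and using (2.11) and (2.13), we also get $\mathbb EZ^2\le C\xi^5r2^{-l}$. Thus
$$\mathbb EZ^2\le v_l:=C\xi^5\min\{1,r2^{-l}\}.\tag{2.14}$$

*Step 3: A net for each term.* Let $E^*_l$ be spanned by the first $\min(2^{l+1},d)$ coordinate vectors. Every $\phi\in\mathcal S$ equals $\Gamma(U)\psi$ for an orthogonal $U$ and a unit vector $\psi\in V(E^*,q)$.

Take a $1/m$-net of these unit vectors. Each net point $\psi'$ depends on a space $W'$ of dimension at most $r$. For $l\le L$, the polynomial $\Gamma(\Pi_lU)\psi'$ depends only on the restriction of $\Pi_lU$ to $W'$. These restrictions have a $1/m$-net in operator norm with at most $(3m)^{r2^l}$ elements.

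Moreover, $\phi_l=(I-\Gamma(\Pi_{l-1}))\Gamma(\Pi_lU)\psi$. By (2.3) and (2.12), the set $\{\phi_l:\phi\in\mathcal S\}$ therefore contains a $2(k+1)/m$-net with at most ${\rm e}^{\beta_l/2}$ elements, where
$$\beta_l=C(\xi2^q+r2^l)\log m.$$

*Step 4: Estimation.* For each point of this net, apply Lemma 2.6(i) with $h=\beta_l$ to its statistic $Z$, using the other half of the sample. By (2.12) and (2.14),
$$v_l\beta_l\le C\xi^5(\xi2^q+r^2)\log m\le C\xi^72^q.$$
Estimate each $\langle f,\phi_l\rangle$, $l\le L$, by the value obtained at a nearest net point. A union bound shows that, with confidence $1-C/m$, all these errors are at most $C\xi^{7/2}\sqrt{2^q/m}$.

Estimate $\langle f,\phi_{L+1}\rangle$ by zero. The error is at most $\sqrt{v_{L+1}}+C/m$, which obeys the same bound. Finally, estimate $\mathbb Ef=\mathbb Ey^0$ by Lemma 2.6(i) with $h=\log m$, and multiply by $\mathbb E\phi$. Let $\widehat\ell(\phi)$ be the sum of these $L+3$ estimates. This gives (2.10).

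**Proof of Theorem 1.1** Take $B=2^{\kappa+1}$. For large $m$, (1.4) gives $m^{1-\varepsilon}\le2^{(1-4\tau)q}$. By (2.4), Lemma 2.5 applies to a minimizer $p$ in (1.5), which exists by compactness.

The inequalities (2.8) hold for $j=0$. Since $T\le Cq$, they hold for $j=T$ with confidence $1-C/q$. In that case $\|p-h_T\|\le2\alpha_T$, and (2.2) gives
$$\mathcal E_\rho(h_T)\le2\sigma^2+8q\alpha_T^2\le Cq^7\big(\sigma^2+m^{-A-1}\|p\|^2\big).$$
Since $\|p\|^2\le2\mathcal E_\rho(0)+2\sigma^2$, we obtain (1.5).

A basis adapted to $E^t$ is computed by Gram–Schmidt orthogonalization. By (2.7), $V_t$ has at most $m$ basis polynomials, each of degree $O(\log m)$. Their index set is downward closed, so it can be listed by adding one factor at a time. Storing $h_t$ as a sum of $t$ such expansions gives the stated running time.

**Proof of Theorem 1.2** For exact data, $\mathcal E_\rho(h)=\|h-f\|_{H^1}^2$ and $\mathcal E_\rho(0)\le C$. Apply Theorem 1.1 with $A=2a$ and with $\min\{1/2,\varepsilon/(2a)\}$ in place of $\varepsilon$. Together with (2.5), this gives (1.6).

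For (ii), use the notation of Lemma 2.7. Choose $\widehat f\in\mathcal M_1$ to minimize $\sup_{\phi\in\mathcal S}|\widehat\ell(\phi)-\langle\widehat f,\phi\rangle|$ to within $1/m$. By Lemma 2.4, there is $p\in\mathcal M_1$ with $\|f-p\|_{H^1}\le C2^{-aq}$. Adding two flags shows that $\widehat f-p\in\mathcal M_2$. Testing against this function and using (2.10), we obtain
$$\|\widehat f-p\|\le Cm^{4\tau}\sqrt{2^q/m}+C2^{-aq}\le Cm^{-\frac a{2a+1}+4\tau}.$$
Now use (2.2) and take $\tau<\min\{1,\varepsilon/4\}$. This gives (1.7).

**Proof of Theorem 1.3** In (i)–(iii), we use a random target of fixed norm $\theta$ and prove that $\mathbb E\|\widehat f-f\|^2\ge c\theta^2$ for every estimator. This suffices. Indeed, projecting $\widehat f$ onto the ball of radius $\theta$ does not increase the error and bounds it by $2\theta$. The error is then at least $c'\theta$ with probability at least $c'$.

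Let $\mathcal W_k$ be spanned by the $H_\nu$ with $|\nu|=k$. Its dimension is $N=\binom{d+k-1}k\ge d^k/k!$. Its ball of radius $\theta=\omega_kd^{-ak}$ satisfies (1.3) with $U=I$.

(i) Take $k\ge2$ and $d=\lceil C_km^{1/(k-1)}\rceil$, so that $N\ge2m(d+1)$. Let $f$ be uniform on the sphere of radius $\theta$ in $\mathcal W_k$. Given the inputs, the labels are $m(d+1)$ linear functionals of $f$. Their common kernel has dimension at least $N/2$.

Changing the sign of the component of $f$ in this kernel preserves both the data and the law of $f$. Hence $\mathbb E\|\widehat f-f\|^2\ge\theta^2/2$. Since $\theta\ge cm^{-ak/(k-1)}$, a large $k$ gives (i).

(ii) Let $f=\theta N^{-1/2}\sum_{|\nu|=k}\pm H_\nu$ with independent uniform signs. Let $\zeta$ be independent Gaussian noise with covariance $I/(d+1)$. Then
$$\mathbb E{\rm e}^{|\zeta|}\le\mathbb E{\rm e}^{1+|\zeta|^2/4}\le{\rm e}\sqrt2<4.$$
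Two targets that differ in one sign give data laws with Kullback–Leibler divergence $2m(d+1)(k+1)\theta^2/N$. This is at most $1$ for $d=\lceil C_km^{1/(k-1+2ak)}\rceil$.

Assouad's lemma [21, Theorem 2.12] gives $\mathbb E\|\widehat f-f\|^2\ge c\theta^2$. Here $\theta\ge cm^{-ak/(k-1+2ak)}$, and a large $k$ gives (ii).

(iii) Take $d=2m$ and $f=\omega_1\langle u,\cdot\rangle$, with $u$ uniform on the unit sphere. Then $f\in\mathcal F_d$. The values are $m$ linear functionals on a space of dimension $2m$. The argument of (i) applies with $\theta=\omega_1$.

(iv) Fix $k\ge3$. For an orthonormal basis $(u_j)$, put
$$f_\pm(x)=\theta\Big(\pm H_k(\langle u_1,x\rangle)+\sqrt{k/2}\sum_{j=2}^dH_2(\langle u_j,x\rangle)\Big),\qquad\theta=c_kd^{-2a-1/2}.$$
For small $c_k$, both functions satisfy (1.3). Their derivatives along the $u_j$ are independent and centred, with variance $k\theta^2$. Hence $G_{f_\pm}=k\theta^2I$, whatever the basis and the sign.

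Choose the basis and the sign uniformly at random. The space $Y$ containing $\widehat f$ is then independent of both. Write $\psi_u=H_k(\langle u,\cdot\rangle)$, so that $\langle\psi_u,\psi_{u'}\rangle=\langle u,u'\rangle^k$. For independent uniform unit vectors $u,u'$, the Cauchy–Schwarz inequality for the Hilbert–Schmidt norm gives
$$\mathbb E_u\|P_Y\psi_u\|^2\le\big(\dim Y\cdot\mathbb E\langle u,u'\rangle^{2k}\big)^{1/2}\le\Big(\frac{m(d+1)(2k-1)!!}{d^k}\Big)^{1/2}.$$
This is at most $1/4$ for $d=\lceil C_km^{1/(k-1)}\rceil$. So ${\rm dist}(\psi_{u_1},Y)^2\ge1/2$ with probability at least $1/2$.

Since $f_+-f_-=2\theta\psi_{u_1}$, at least one sign then gives ${\rm dist}(f_\pm,Y)\ge\theta/\sqrt2$. The error is therefore at least $cm^{-(2a+1/2)/(k-1)}$ with probability at least $1/4$. A large $k$ gives (iv).
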